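\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dy}{\widetilde\partial}
\newcommand{\gtwo}{\mathrm{g}_{2}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dv}{div}

\title{Order-Optimal Bounds on the Skewness Gain\\
in Multivariate Location Inference with Log-Concave Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
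When the moments of the error law are known, quadratic scores shorten local
confidence widths for a location parameter. In dimension one the gain is
$1/\gtwo$, the reciprocal of Kunchenko's variance reduction coefficient. In
dimension $d$ there are $d$ gains $\lambda_1\geq\dots\geq\lambda_d\geq1$, one
for each principal direction. We determine their largest possible values over
all log-concave error laws, up to a universal constant: the supremum of
$\lambda_k$ is of order $d/k$ for every $k\leq d$. Skewness can therefore
shrink the local width in one direction by a factor of order $\sqrt d$, but it
shrinks the geometric mean of the widths by at most a constant, whatever the
dimension. For polynomial scores of any degree $s\geq2$, the supremum of the
largest gain over the same laws lies between $s(s+d+2)/12$ and
$(s+1)(s+2d+2)$. Both upper bounds come from an overlap inequality for
translates. That inequality also shows that a shift of Mahalanobis length $r$
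moves a log-concave law by at most $r\sqrt{d+1}$ in total variation. The bound
on $\lambda_k$ uses a recent dimension-free variance inequality for quadratic
forms.
\end{abstract}

\section{Introduction}

The sample mean uses only the linear part of an observation. If the error law
is skewed and its moments are known, centered squares are correlated with that
linear part and can remove some of its variance. This is the principle of the
polynomial maximization method \citep{kunchenko2002}. \citet{zabolotnii2026}
turned it into an exact e-process on unbounded support. He showed that the
local width of the resulting confidence sequence is $\sqrt{\gtwo}$ times the
first-order width, where $\gtwo=1-\gamma_3^2/(2+\gamma_4)$, $\gamma_3$ is the
skewness and $\gamma_4$ is the excess kurtosis. He also found that the required
moments are expensive to calibrate. It is therefore natural to ask how large
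the return on them can ever be.

Some restriction on the error law is needed, because $\gtwo$ tends to zero
near an asymmetric two-point law. We assume log-concavity. This allows strong
skewness, hard boundaries and infinite Fisher information. For a scalar
location it keeps the gain bounded. For a location in $\R^d$, measured by $d$
dependent channels, the answer is far less clear. The $d$ linear scores are now
joined by $d(d+1)/2$ quadratic ones, and a count of regressors suggests that
almost all of the variance might be removable.

We show that this can happen in a few directions and cannot happen in many.
Let $\lambda_1^{(s)}\geq\dots\geq\lambda_d^{(s)}\geq1$ be the information
gains of scores of degree $s$ over linear scores, along the principal
directions. For $d=1$ one has $\lambda_1^{(2)}=1/\gtwo$. With the supremum
taken over all log-concave densities on $\R^d$, and with a universal constant
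$C$, we prove
\begin{align}
 \frac{d}{2k}&\leq\sup\lambda_k^{(2)}\leq\frac{Cd}{k}
 &&(1\leq k\leq d),\label{eq:main1}\\
 \frac{s(s+d+2)}{12}&\leq\sup\lambda_1^{(s)}\leq(s+1)(s+2d+2)
 &&(s\geq2).\label{eq:main2}
\end{align}
No independence between channels, symmetry or smoothness is assumed. By
\eqref{eq:main1}, quadratic scores improve the volume radius of the local
confidence ellipsoid, and the total standardized asymptotic risk, by at most a
universal factor.

A large gain means that the error vector lies very close to an algebraic
variety, which a small translation leaves. Upper bounds on the gain therefore
require lower bounds on the overlap between a law and its translates. The
standard argument contracts the law toward an interior point. It controls
shifts of standardized length $1/d$ and leads to a bound of order $d^2$. The
correct scale is $1/\sqrt d$, and we reach it through a concavity property of
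the largest entropy of a centered law on a polytope.

Section~\ref{sec:related} credits earlier work and states the external inputs.
Section~\ref{sec:gain} defines the gains and reduces the problem to polytopes.
Section~\ref{sec:overlap} proves the overlap inequality.
Sections~\ref{sec:one} and~\ref{sec:many} derive the upper bounds in
\eqref{eq:main2} and \eqref{eq:main1}, and Section~\ref{sec:examples} gives
the lower bounds. The remaining sections interpret the results and mark their
limits.

\section{Relation to existing information bounds}\label{sec:related}

The matrix studied here is the Fisher information contained in a
finite-dimensional space of functions, introduced by \citet{kagan1976}.
\citet{kagan2014} study the related polynomial Pitman estimators under
convolution. It is usually treated as a lower bound on the Fisher information.
We need upper bounds on it, and the Fisher information supplies none, since it
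is infinite even for the exponential law.

An upper bound on the gain is a lower bound on the variance of a polynomial.
The small-ball inequality of \citet{carbery2001} takes such a lower bound as
its input; \citet{kosov2026} study the related regularity question for
polynomial maps. \citet{glazer2022} prove dimension-free variance bounds for
product measures and show that the Euclidean ball behaves differently. Fibers
of isotropic convex bodies were estimated by \citet{bkm2004} at the scale that
the contraction argument gives. We know of no earlier bound of the order
\eqref{eq:main1} or \eqref{eq:main2} for general log-concave laws, and of no
earlier dimension-free bound on the mean gain.

One idea below is borrowed and deserves a separate note. For symmetric
polytopes, Proposition~\ref{prop:concave} is the logarithmic Brunn--Minkowski
inequality conjectured by \citet{blyz2012}. We recall a proof of that
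conjecture, announced by OpenAI in 2026, which works in moment-map coordinates
and ends in a sum-of-squares tensor identity. Lemma~\ref{lem:bochner} and its
use in Proposition~\ref{prop:concave} were reconstructed from that
recollection. We claim neither the mechanism nor the symmetric case. We did not
have the text at hand, so we prove in full the nonsymmetric form that skewed
laws require. Lemma~\ref{lem:section} adapts the log-Laplace method of
\citet{eldan2011} and \citet{klartagmilman2012} to sections, and
Lemma~\ref{lem:rank} uses a regularized form of operator scaling
\citep{gurvits2004}.

Besides textbook facts we use three external results. A random vector is
isotropic if it has mean zero and identity covariance. For a set, $|\cdot|$
denotes volume in its affine hull.

\begin{enumerate}
\item[(A)] \emph{Moment maps.} Let $e^{-V}$ be a centered probability density
on $\R^D$, with $V$ smooth and $\nabla^2V\succeq\epsilon I$ for some
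$\epsilon>0$. Then there is a smooth convex $\varphi$ such that $e^{-\varphi}$
is a probability density, $\nabla\varphi$ is a diffeomorphism of $\R^D$ that
transports $e^{-\varphi}$ to $e^{-V}$, and
$0\prec\nabla^2\varphi\preceq\epsilon^{-1}I$. See \citet{cek2015} for
existence, \citet{klartag2014} and \citet{fathi2019} for the Hessian bound, and
\citet{cef2019} for regularity.
\item[(B)] \emph{Reverse Santal\'o inequality.} There is a universal $c>0$
such that every origin-symmetric convex body $\Omega\subset\R^\ell$, with polar
$\Omega^\circ$, satisfies $|\Omega|\,|\ell\Omega^\circ|\geq c^\ell$
\citep{bourgain1987}.
\item[(C)] \emph{Variance of quadratic forms.} There is a universal $C_0$ such
that $\Var(Y^\top MY)\leq C_0\|M\|_{\HS}^2$ for every isotropic log-concave $Y$
and every matrix $M$ \citep{letwin2026}. This also follows from the
dimension-free Poincar\'e inequality of \citet{bk2026}.
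\end{enumerate}
Inputs (B) and (C) enter only in Section~\ref{sec:many}. The letters $c$ and
$C$ denote positive universal constants that may change from line to line.

\section{Gain geometry}\label{sec:gain}

Observations have the form $m+X$, where $m\in\R^d$ is unknown and the error $X$
has a log-concave density with covariance $\Sigma$. Write
$\|\theta\|_\Sigma^2=\theta^\top\Sigma^{-1}\theta$. The polynomials $p$ of
degree at most $s$ with $\E p(X)=0$ form a Euclidean space under the inner
product of $L^2$. Let $h_\theta$ be the element that represents the functional
$p\mapsto\E\,\partial_\theta p(X)$, and define the matrix $J_s$ by
$\theta^\top J_s\theta'=\E\,h_\theta h_{\theta'}$. Then
\begin{equation}\label{eq:J}
 \theta^\top J_s\theta=\max_{1\leq\deg p\leq s}
 \frac{\{\E\,\partial_\theta p(X)\}^2}{\Var p(X)},
 \qquad J_1=\Sigma^{-1}.
\end{equation}
The \emph{gains} $\lambda_1^{(s)}\geq\dots\geq\lambda_d^{(s)}\geq1$ are the
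eigenvalues of $\Sigma^{1/2}J_s\Sigma^{1/2}$. They are unchanged by invertible
affine maps of $X$.

The gains have the same statistical meaning as $1/\gtwo$. For a centered score
$p$ and a stake $\delta a$, put $h=\delta a\,p$. The quadratic-envelope factor
of \citet{zabolotnii2026} is $(1+h+h^2/2)/\{1+\delta^2a^2\Var p(X)/2\}$. By
Lemma~1 of that paper, its expected logarithm under the shift $\delta\theta$ is
\[
 \delta^2\{a\,\E\,\partial_\theta p(X)-a^2\Var p(X)/2\}+O(|\delta|^3).
\]
The best leading term over $a$ and $p$ is $\delta^2\theta^\top J_s\theta/2$.
We call a level set of this quadratic form the local confidence ellipsoid. At a
common level, and in standardized coordinates, its $k$th principal width is
$(\lambda_k^{(s)})^{-1/2}$ times the first-order width. In estimation,
$J_s^{-1}$ is the asymptotic covariance of the optimally weighted estimating
equations of degree $s$.

Call a law on $\R^D$ \emph{polyhedral} if it has mean zero and a density
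proportional to $e^{\xi\cdot x}\mathbf 1_K(x)$, for a vector $\xi$ and a
bounded convex polytope $K$.

\begin{lemma}[Reduction to polyhedral laws]\label{lem:reduce}
Fix $s$, $k\leq d$ and a number $A$. If $\lambda_k^{(s)}\leq A$ for all
polyhedral laws on $\R^{d+1}$, then the same holds for all log-concave
densities on $\R^d$. The inequality $\TV(X,X+\theta)\leq A\|\theta\|_\Sigma$
transfers in the same way.
\end{lemma}

\begin{proof}
Let $X$ have density $e^{-V}$. It is the $x$-marginal of the density $e^{-t}$
on the convex set $\{(x,t):t\geq V(x)\}$. Condition this law on an increasing
sequence of polytopes that exhausts the interior of the set. The conditional
laws are translates of polyhedral laws, and they converge in total variation
and in all moments. The gains are continuous functions of finitely many
moments. It therefore suffices to treat $X=\pi\widetilde X$, where $\pi$ is the
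coordinate projection and $\widetilde X$ is polyhedral with covariance
$\widetilde\Sigma$.

Put $\widetilde\theta=\widetilde\Sigma\pi^\top\Sigma^{-1}\theta$. Then
$\pi\widetilde\theta=\theta$ and
$\|\widetilde\theta\|_{\widetilde\Sigma}=\|\theta\|_\Sigma$. A polynomial in
$X$ is a polynomial in $\widetilde X$, so
$\theta^\top J_s\theta\leq\widetilde\theta^\top\widetilde J_s\widetilde\theta$.
The Courant--Fischer formula gives the first claim. The second follows from
$\TV(X,X+\theta)\leq\TV(\widetilde X,\widetilde X+\widetilde\theta)$.
\end{proof}

\section{Overlap of translates}\label{sec:overlap}

\subsection{An inequality in moment-map coordinates}

Let $V$ and $\varphi$ be as in (A). Expectations in this subsection refer to
the density $e^{-V}$. Write $x=\nabla\varphi(y)$ and regard
$H=\nabla^2\varphi(y)$ as a function of $x$. The symbols $\partial_i$ and
$\nabla$ refer to $x$. The derivatives in $y$ are
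$\dy_i=\sum_jH_{ij}\partial_j$, and they commute with each other.

For a vector field $W$, let $\nabla^*W=W\cdot\nabla V-\dv W$. This is the
adjoint of the gradient. Integration by parts in $y$ gives
$\E\,\dy_iF=\E\,x_iF$, and hence
\begin{equation}\label{eq:adjoint}
 \nabla^*(Hv)=x\cdot v-\sum_i\dy_iv_i .
\end{equation}
Bochner's identity for smooth compactly supported fields, written once in each
coordinate system, reads
\begin{align}
 \E\,\nabla^*W\,\nabla^*W'
 &=\E\Bigl\{\sum_{i,k}\partial_iW'_k\,\partial_kW_i
   +W^\top\nabla^2V\,W'\Bigr\},\label{eq:bx}\\
 \E\,\nabla^*(Hv)\,\nabla^*(Hv')
 &=\E\Bigl\{\sum_{i,k}\dy_iv_k\,\dy_kv'_i+v^\top Hv'\Bigr\}.\label{eq:by}
\end{align}
Define $\cA u=\nabla^*(H\nabla u)$. For $u\in C_c^\infty(\R^D)$ put
\[
 U=\nabla^2u,\qquad B=HUH,\qquad g=(\cA-1)u,\qquad Z=H\nabla g,\qquad f=\cA g.
\]

\begin{lemma}[Two Bochner identities]\label{lem:bochner}
For every smooth $F$,
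\begin{equation}\label{eq:pairing}
 \E\,fF=\E\,Z\cdot\nabla F=\E\tr(B\nabla^2F).
\end{equation}
Moreover,
\begin{equation}\label{eq:tensor}
 \E\,Z^\top\nabla^2V\,Z+\E\tr(\nabla^2V\,BH^{-1}B)\leq\E f^2 .
\end{equation}
Every element of $L^2(e^{-V})$ orthogonal to the affine functions is a limit of
such functions $f$.
\end{lemma}

\begin{proof}
Let $B_j$ and $W_j$ be the $j$th columns of $B$ and $HU$. Since
$(UH)_{ij}=\dy_j\partial_iu$ and $\dy_jx_i=H_{ij}$, formula
\eqref{eq:adjoint} gives
\[
 \nabla^*B_j=\sum_i\bigl(x_i\,\dy_j\partial_iu-\dy_j\dy_i\partial_iu\bigr)
 =\dy_j(\cA u)-\dy_ju=\dy_jg=Z_j .
\]
Together with $f=\nabla^*Z$, this proves \eqref{eq:pairing}.

Let $Q=\sum_j\E\,\nabla^*W_j\,\nabla^*B_j$. Evaluate $Q$ once by \eqref{eq:bx}
and once by \eqref{eq:by} with $v=Ue_j$ and $v'=UHe_j$. Adding the results
gives
\begin{equation}\label{eq:2Q}
 2Q=\E\tr(\nabla^2V\,BH^{-1}B)+\E\tr(UHUH)+\E\,\mathcal R,
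\end{equation}
where
\[
 \mathcal R=\sum_{i,j,k}\bigl\{\partial_iB_{kj}\,\partial_k(HU)_{ij}
 +\dy_iU_{kj}\,\dy_k(UH)_{ij}\bigr\}.
\]
We claim that $\mathcal R\geq0$ at every point. The expression is invariant
under the linear changes $x\mapsto Lx$, $y\mapsto L^{-\top}y$. At the given
point we may therefore assume that $H=I$ and that $U$ is diagonal with entries
$\alpha_i$. The tensors $S_{ijk}=\partial_i\partial_j\partial_ku$ and
$T_{ijk}=\dy_i\dy_j\dy_k\varphi$ are fully symmetric, and
$\partial_kH_{ij}=T_{ijk}$ at this point. Omitting the indices of $S$ and $T$,
\[
 \mathcal R=\sum_{i,j,k}\bigl[\{S+(\alpha_j+\alpha_k)T\}(S+\alpha_jT)
 +S(S+\alpha_iT)\bigr].
\]
Let $\bar\alpha$ and $\overline{\alpha^2}$ be the mean and the mean square of
$\alpha_i,\alpha_j,\alpha_k$. The average of the summand over the permutations
of $(i,j,k)$ is
\[
 2S^2+4\bar\alpha ST+\tfrac12\bigl(\overline{\alpha^2}+3\bar\alpha^2\bigr)T^2
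 =2(S+\bar\alpha T)^2+\tfrac12\bigl(\overline{\alpha^2}-\bar\alpha^2\bigr)T^2
 \geq0 .
\]
This proves the claim.

Next let $G=(\dy_i\dy_jg)$. Then $Q=\sum_j\E\,W_j\cdot\nabla Z_j=\E\tr(UG)$, so
\[
 2Q\leq\E\tr(UHUH)+\E\tr(H^{-1}GH^{-1}G).
\]
Since $\partial_iZ_k=(H^{-1}G)_{ik}$, identity \eqref{eq:bx} shows that the
last term equals $\E f^2-\E\,Z^\top\nabla^2V\,Z$. Comparison with
\eqref{eq:2Q} proves \eqref{eq:tensor}. The density statement is proved in
Appendix~\ref{app:density}.
\end{proof}

\subsection{Concavity of the centered entropy}

Fix distinct unit vectors $n_1,\ldots,n_N\in\R^D$ that are not contained in a
closed half-space through the origin. For $b\in(0,\infty)^N$ define
\[
 K(b)=\{x:n_j\cdot x\leq b_j\text{ for all }j\},
 \qquad
 \Psi(b)=\min_{\xi\in\R^D}\log\int_{K(b)}e^{\xi\cdot x}\,dx .
\]
The minimizing $\xi$ is the one that centers the density proportional to
$e^{\xi\cdot x}$ on $K(b)$, and $\Psi(b)$ is the entropy of this polyhedral
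law. Scaling gives $\Psi(rb)=\Psi(b)+D\log r$.

\begin{proposition}[Centered logarithmic concavity]\label{prop:concave}
The function $\Psi$ is concave in $(\log b_1,\ldots,\log b_N)$.
\end{proposition}

\begin{proof}
We first soften the facets. For $\kappa\geq1$ put
\[
 V_j(x)=e^{\kappa(n_j\cdot x-b_j)},\qquad
 \Psi_\kappa(b)=\min_\xi\log\int
 \exp\Bigl\{\xi\cdot x-\frac{|x|^2}{2\kappa}-\sum_jV_j(x)\Bigr\}dx .
\]
At the minimizer, the normalized integrand is a centered density $e^{-V}$ to
which (A) applies, and $\nabla^2V\succeq\sum_j\nabla^2V_j$. Since $H$ is
bounded, integration by parts in $y$ is justified and gives
\[
 z_j:=\frac{\E\tr(H\nabla^2V_j)}{\E V_j}
 =\frac{\E\,x\cdot\nabla V_j}{\E V_j}
 =\kappa b_j+\frac{\E\,V_j\log V_j}{\E V_j},
 \qquad z_j>0 .
\]
We have $\nabla V_j=\kappa V_jn_j$ and $\nabla^2V_j=\kappa^2V_jn_jn_j^\top$.
The Cauchy--Schwarz inequality, applied to each of the two expressions in
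\eqref{eq:pairing}, yields
\[
 (\E fV_j)^2\leq\E V_j\cdot\E\,Z^\top\nabla^2V_j\,Z,
 \qquad
 (\E fV_j)^2\leq z_j\,\E V_j\cdot\E\tr(\nabla^2V_j\,BH^{-1}B).
\]
Summing over $j$ and using \eqref{eq:tensor}, we obtain
\begin{equation}\label{eq:bessel}
 \sum_j\Bigl(1+\frac1{z_j}\Bigr)\frac{(\E fV_j)^2}{\E V_j}\leq\E f^2 .
\end{equation}
By density, \eqref{eq:bessel} holds for every square-integrable $f$ orthogonal
to the affine functions.

Now let $b$ move along the path $b_je^{ta_j}$. At a given point $b$ of the
path, let $f$ be the residual of $\sum_ja_jb_jV_j$ after regression on the
affine functions. Then $\E f^2=\sum_ja_jb_j\E fV_j$, so \eqref{eq:bessel} and
the Cauchy--Schwarz inequality give
\[
 \E f^2\leq\sum_ja_j^2b_j^2\,\frac{z_j}{1+z_j}\,\E V_j .
\]
The second derivative of a log-partition function is the variance of the first
derivative of the exponent plus the mean of its second derivative. Minimizing
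over $\xi$ replaces this variance by the residual variance. Therefore
\begin{align*}
 \frac{d^2\Psi_\kappa}{dt^2}
 &=\kappa^2\E f^2+\sum_ja_j^2(\kappa b_j-\kappa^2b_j^2)\,\E V_j
 \leq\sum_ja_j^2\Bigl(\kappa b_j-\frac{\kappa^2b_j^2}{1+z_j}\Bigr)\E V_j\\
 &\leq\sum_ja_j^2(1+z_j-\kappa b_j)\,\E V_j
 =\sum_ja_j^2\,\E\,V_j(1+\log V_j)
 \leq\sum_ja_j^2\,\E V_j^2 .
\end{align*}
The second line uses $y-y^2/z\leq z-y$ for $z>0$. As $\kappa\to\infty$, we have
$\Psi_\kappa\to\Psi$ and $\E V_j^2\to0$, locally uniformly in $b$
(Appendix~\ref{app:walls}). The limit is therefore concave in $t$.
\end{proof}

Let $X$ be polyhedral on $K=K(b)$, with density $\rho\propto e^{\xi\cdot x}$.
Let $F_j$ be the facet with outer normal $n_j$, and put
$\omega_j=\int_{F_j}\rho$, where $\rho$ is extended continuously to the
boundary. Write $\Lambda(\eta)=\log\E e^{\eta\cdot X}$, and let $\Lambda^*$ be
its Legendre transform, which is finite exactly on the interior of $K$.

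\begin{proposition}[Overlap inequality]\label{prop:overlap}
For a polyhedral law on $\R^D$, every $w\in\R^D$ and every $0<r<1$,
\begin{equation}\label{eq:overlap}
 \Pp(X+rw\in K,\ X-rw\in K)\geq
 (1-r^2)^{D/2}\exp\Bigl\{-\frac{\Lambda^*(w)+\Lambda^*(-w)}2\Bigr\}.
\end{equation}
Also, for every $\theta\in\R^D$,
\begin{equation}\label{eq:facets}
 \sum_j\omega_j\frac{(n_j\cdot\theta)^2}{b_j}\leq\|\theta\|_\Sigma^2 .
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $w$ and $-w$ are interior points of $K$. The translate $K-w$
has parameters $b_j-n_j\cdot w$, and the value of $\Psi$ there is
\[
 \min_\zeta\Bigl\{\log\int_Ke^{\zeta\cdot x}dx-\zeta\cdot w\Bigr\}
 =\Psi(b)-\xi\cdot w-\Lambda^*(w).
\]
Let $b_j'=\{b_j^2-(n_j\cdot w)^2\}^{1/2}$ be the geometric mean of the
parameters of $K-w$ and $K+w$. Proposition~\ref{prop:concave} gives
$\Psi(b')\geq\Psi(b)-\{\Lambda^*(w)+\Lambda^*(-w)\}/2$. For $0<\gamma\leq1$,
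inserting $\xi$ in the definition of $\Psi(\gamma b')$ gives
$\Psi(\gamma b')\leq\Psi(b)+\log\Pp\{X\in K(\gamma b')\}$. Hence
\begin{equation}\label{eq:shrink}
 \Pp\{X\in K(\gamma b')\}\geq
 \gamma^D\exp\Bigl\{-\frac{\Lambda^*(w)+\Lambda^*(-w)}2\Bigr\}.
\end{equation}
For $\gamma=(1-r^2)^{1/2}$ we have $\gamma b_j'\leq b_j-r|n_j\cdot w|$, because
the difference of the squares is $(rb_j-|n_j\cdot w|)^2$. This proves
\eqref{eq:overlap}.

For \eqref{eq:facets}, take $\gamma=1$ and $w=\tau\theta$ in \eqref{eq:shrink},
and let $\tau\to0$. The left side is
$1-\frac{\tau^2}2\sum_j\omega_j(n_j\cdot\theta)^2/b_j+o(\tau^2)$, and the right
side is $1-\frac{\tau^2}2\|\theta\|_\Sigma^2+o(\tau^2)$.
\end{proof}

The dimension enters the exponent in \eqref{eq:overlap} through $r^2D$. The
contraction argument would give $rD$ instead. This difference is what turns
$d^2$ into $d$ below.

\section{Polynomial scores in one direction}\label{sec:one}

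\begin{theorem}[Largest gain at any degree]\label{thm:one}
For every log-concave density on $\R^d$ and every $s\geq1$,
\[
 J_s\preceq(s+1)(s+2d+2)\,\Sigma^{-1}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reduce} it suffices to treat a polyhedral law in dimension
$D=d+1$. Let $p$ have degree at most $s$ and mean zero. The divergence theorem
gives
\begin{equation}\label{eq:div}
 \E\,\partial_\theta p=\sum_j(n_j\cdot\theta)\int_{F_j}p\rho
 -(\xi\cdot\theta)\,\E p .
\end{equation}
The last term vanishes. The Cauchy--Schwarz inequality and \eqref{eq:facets}
then give
\begin{equation}\label{eq:cs}
 (\E\,\partial_\theta p)^2\leq\|\theta\|_\Sigma^2\sum_jb_j\int_{F_j}p^2\rho .
\end{equation}

It remains to compare the boundary integral with $\E p^2$. For $z\in K$,
\[
 0\leq\sum_j\int_{F_j}n_j\cdot(x-z)\,\rho
 =\int_K\dv\{(x-z)\rho\}=D-\xi\cdot z .
\]
Hence $\rho(rz)\geq e^{-(1-r)D}\rho(z)\geq r^D\rho(z)$ for $0\leq r\leq1$.
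Decomposing $K$ into cones over its facets, we get
\[
 \E p^2\geq\sum_jb_j\int_{F_j}\rho(z)\int_0^1p(rz)^2\,r^{2D-1}\,dr\,dz .
\]
The Jacobi polynomials $P_i^{(0,2D-1)}(2r-1)$ are orthogonal for the weight
$r^{2D-1}$ on $[0,1]$. They equal one at $r=1$ and have squared norm
$1/(2i+2D)$. Since $\sum_{i=0}^s(2i+2D)=(s+1)(s+2D)$, expansion in this basis
gives
\[
 p(z)^2\leq(s+1)(s+2D)\int_0^1p(rz)^2\,r^{2D-1}\,dr .
\]
The sum in \eqref{eq:cs} is therefore at most $(s+1)(s+2D)\,\E p^2$.
\end{proof}

The facet inequality also limits procedures that are not polynomial, including
those that know the density.

\begin{corollary}[Translation bound]\label{cor:tv}
For every log-concave density on $\R^d$ and every $\theta$,
\[
 \TV(X,X+\theta)\leq\sqrt{d+1}\,\|\theta\|_\Sigma .
\]
Consequently, if $C_n$ is a confidence set of level $1-\alpha$ for $m$, based
on $n$ independent observations, then
$\Pp_m(m+\theta\in C_n)\geq1-\alpha-n\sqrt{d+1}\,\|\theta\|_\Sigma$.
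\end{corollary}

\begin{proof}
For a polyhedral law, the distributional derivative of the density in direction
$\theta$ has total mass $|\xi\cdot\theta|+\sum_j\omega_j|n_j\cdot\theta|$, and
$\TV(X,X+\theta)$ is at most half of this. Formula \eqref{eq:div} with $p=1$
gives $\xi\cdot\theta=\sum_j\omega_j\,n_j\cdot\theta$. The preceding proof with
$z=0$ gives $\sum_j\omega_jb_j=D$. Thus
$\TV(X,X+\theta)\leq\sum_j\omega_j|n_j\cdot\theta|\leq\sqrt D\,\|\theta\|_\Sigma$,
by the Cauchy--Schwarz inequality and \eqref{eq:facets}. Now apply
Lemma~\ref{lem:reduce}. The second claim follows because total variation is
subadditive over independent observations.
\end{proof}

\section{Skewness-adaptive inference in many directions}\label{sec:many}

Theorem~\ref{thm:one} would allow a gain of order $d$ in every direction at
once. We now exclude this for quadratic scores. The first subsection shows that
typical $\ell$-dimensional fibers of an isotropic polyhedral law have volume
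radius at least of order $\sqrt{\ell/D}$. The second shows that $k$ large gains
would produce smaller fibers.

\subsection{Volume of a typical fiber}

Throughout this subsection, $Y$ is an isotropic polyhedral vector on
$K\subset\R^D$ with exponent $\xi$ and log-Laplace transform $\Lambda$. We fix
a subspace $F$ of dimension $\ell\geq1$ such that
\begin{equation}\label{eq:F}
 \xi\perp F
 \qquad\text{and}\qquad
 \Lambda^*(w)=\Lambda^*(-w)\quad\text{for all }w\in F .
\end{equation}

\begin{lemma}[A large set of cheap shifts]\label{lem:section}
Under \eqref{eq:F}, there is a symmetric convex body $L\subset F$ with
$|L|\geq c^\ell$ and $\Lambda^*\leq\ell$ on $L$.
\end{lemma}

\begin{proof}
For $\zeta\in F$ put $\Phi(\zeta)=\min_{\eta\perp F}\Lambda(\zeta+\eta)$. This
function is smooth, strictly convex, nonnegative and coercive, and
$\Phi(0)=0$. Its Legendre transform is the restriction of $\Lambda^*$ to $F$,
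so $\Phi$ is even.

Tilt $Y$ by the minimizing $\zeta+\eta$. Under the tilted law, let $R$ be the
centered residual of the $F$-component of $Y$ after linear regression on the
$F^\perp$-component. Then $R$ is log-concave. Implicit differentiation shows
that $S(\zeta)=\nabla^2\Phi(\zeta)$ is the Schur complement $\E RR^\top$, and
that $\partial_vS=\E\{(v\cdot R)RR^\top\}$. The derivative of the regression
coefficients does not contribute, because they minimize the residual
covariance. By (C) with $M=I$,
\[
 |\partial_v\log\det S|=\bigl|\Cov(|S^{-1/2}R|^2,\,v\cdot R)\bigr|
 \leq(C_0\ell)^{1/2}(v^\top Sv)^{1/2}.
\]
Since $S(0)=I$, integration along a segment and the Cauchy--Schwarz inequality
give
\[
 \log\det S(\zeta)\geq-(C_0\ell)^{1/2}\{\zeta\cdot\nabla\Phi(\zeta)\}^{1/2}.
\]

Let $\Omega=\{\Phi\leq\ell\}$ and $L=\ell\Omega^\circ$. For $\zeta\in\Omega/2$
and $\zeta'\in\Omega$, convexity gives
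$\nabla\Phi(\zeta)\cdot\zeta'/2\leq\Phi(\zeta+\zeta'/2)\leq\ell$. Thus
$\nabla\Phi$ maps $\Omega/2$ injectively into $2L$. Taking $\zeta'=2\zeta$
shows that its Jacobian there is at least $e^{-\sqrt{C_0}\,\ell}$. Hence
$|L|\geq c^\ell|\Omega|$, and (B) gives $|L|^2\geq c^\ell$. Finally, if $w\in L$
then $\zeta\cdot w\leq\max\{\ell,\Phi(\zeta)\}$ for all $\zeta\in F$, by
convexity of $\Phi$. Therefore $\Lambda^*(w)\leq\ell$.
\end{proof}

\begin{proposition}[Typical fibers are not small]\label{prop:fiber}
Assume \eqref{eq:F} and let $T=|K\cap(Y+F)|^{1/\ell}$. If
$\Pp(T\leq t)\geq\beta>0$, then $t\geq c\beta\sqrt{\ell/D}$.
\end{proposition}

\begin{proof}
Take $L$ from Lemma~\ref{lem:section}, and put $r^2=\ell/(2D)$ and
$\tau=r|L|^{1/\ell}$. Then $\tau\geq c\sqrt{\ell/D}$ and
$(1-r^2)^{D/2}\geq e^{-\ell/2}$. By \eqref{eq:overlap},
$\Pp(Y+rw\in K)\geq e^{-3\ell/2}$ for every $w\in L$. Averaging over $w$
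uniform on $L$ gives $\E\min\{1,(T/\tau)^\ell\}\geq e^{-3\ell/2}$. It follows
that
\begin{equation}\label{eq:rare}
 \Pp(T\geq e^{-3}\tau)\geq e^{-3\ell/2}-e^{-3\ell}\geq e^{-2\ell}.
\end{equation}

This is a statement about rare fibers. To transfer it to typical ones, define
for $a\geq0$
\[
 \psi(a)=\E(1-a/T)_+^\ell
 \ \propto\ \int\{T(y)-a\}_+^\ell\,e^{\xi\cdot y}\,dy ,
\]
where $y$ ranges over the projection of $K$ onto $F^\perp$. By the
Brunn--Minkowski inequality $T(y)$ is concave, so $\psi$ is log-concave by
Pr\'ekopa's theorem. Also $\psi(0)=1$.

Put $a_0=t/\ell$ and $a_1=e^{-3}\tau/2$. The hypothesis gives
$\psi(a_0)\leq1-\beta(1-e^{-1})\leq e^{-\beta/2}$, and \eqref{eq:rare} gives
$\psi(a_1)\geq2^{-\ell}e^{-2\ell}\geq e^{-3\ell}$. If $a_0\geq a_1$, then
$t\geq a_1$. Otherwise log-concavity yields
\[
 e^{-3\ell}\leq\psi(a_1)\leq\psi(a_0)^{a_1/a_0}\leq e^{-\beta\ell a_1/(2t)},
\]
so $t\geq\beta a_1/6$. Either case proves the claim.
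\end{proof}

\subsection{The spectrum of gains}

The gains refer to the mean Jacobian of the scores, whereas the size of a fiber
is governed by the Jacobian at a typical point. A random matrix with mean $I$
can have rank one almost surely. The next lemma shows that this cannot happen,
even approximately, for an affine function of a log-concave vector. For a
subspace $E$, let $R_E$ denote the restriction of $R$ to $E$, written in an
orthonormal basis.

\begin{lemma}[Rank of a log-concave matrix]\label{lem:rank}
Let $R$ be a $k\times k$ matrix that is an affine function of an isotropic
log-concave vector $Y$, and suppose $\E R=I$. Then there is a deterministic
subspace $E\subset\R^k$ of dimension $\ell\geq ck$ such that
$\Pp\{\det(R_E^\top R_E)\geq c^\ell\}\geq c$.
\end{lemma}

\begin{proof}
Maximize
\[
 \log\det A+\log\det B-\tr A-\tr B-\E\tr(ARBR^\top)
\]
over positive definite $A$ and $B$. The objective tends to $-\infty$ at the
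boundary and at infinity, so a maximizer exists. It satisfies
$A^{-1}=I+\E RBR^\top$ and $B^{-1}=I+\E R^\top AR$. In particular
$A,B\preceq I$, and $G=A^{1/2}RB^{1/2}$ satisfies
\[
 \E GG^\top=I-A,\qquad \E G^\top G=I-B .
\]
Let $\nu=\E\|G\|_{\HS}^2=k-\tr A=k-\tr B$. Jensen's inequality and
$\tr\{(I-A)(I-B)\}\geq0$ give
\[
 \nu\geq\|\E G\|_{\HS}^2=\tr(AB)\geq\tr A+\tr B-k=k-2\nu .
\]
Hence $\nu\geq k/3$.

Write $G=\E G+\Delta$ with $\Delta=\sum_iY_iG_i$. Then
$\sum_iG_iG_i^\top\preceq I$ and $\sum_iG_i^\top G_i\preceq I$. Each entry of
$\Delta\Delta^\top$ is a quadratic form in $Y$, so (C) gives
\[
 \E\|\Delta\Delta^\top\|_{\HS}^2
 \leq k+C_0\sum_{i,j}\|G_iG_j^\top\|_{\HS}^2
 =k+C_0\tr\Bigl\{\Bigl(\sum_iG_i^\top G_i\Bigr)^2\Bigr\}\leq(1+C_0)k .
\]
The matrix $\E G$ is a contraction. By the triangle inequality for the Schatten
$4$-norm, $\E\tr\{(GG^\top)^2\}\leq Ck$. A uniformly chosen singular value
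$\sigma$ of $G$ therefore has $\E\sigma^2\geq1/3$ and $\E\sigma^4\leq C$. The
Paley--Zygmund inequality gives $\Pp(\sigma^2\geq1/6)\geq2c_1$ for a universal
$c_1>0$. Thus, with probability at least $c_1$, at least
$\ell=\lceil c_1k\rceil$ singular values of $G$ are at least $6^{-1/2}$. The
singular values of $R$ dominate those of $G$. On this event, therefore,
$R^\top R\succeq\Pi/6$ for an orthogonal projection $\Pi$ of rank $\ell$.

Finally, let $E$ be the column space of an independent $k\times\ell$ standard
Gaussian matrix $\Gamma$. On the same event,
\[
 \det(R_E^\top R_E)\geq6^{-\ell}\,
 \frac{\det(\Gamma^\top\Pi\Gamma)}{\det(\Gamma^\top\Gamma)} .
\]
Given $R$, the numerator is distributed as a product of independent variables
$\chi_1^2,\ldots,\chi_\ell^2$, and $\E\log\chi_i^2\geq\log i-2$. The expected
logarithm of the denominator is at most $\ell\log k$. The ratio is at most one,
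and its expected logarithm is at least
$-\ell\{3+\log(k/\ell)\}\geq-C\ell$. By Markov's inequality it is at least
$e^{-2C\ell}$ with probability at least $1/2$. Fubini's theorem now provides a
deterministic $E$.
\end{proof}

\begin{theorem}[Spectrum of skewness gains]\label{thm:many}
There is a universal constant $C$ such that, for every log-concave density on
$\R^d$ and every $1\leq k\leq d$,
\[
 \lambda_k^{(2)}\leq\frac{Cd}{k}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reduce} and affine invariance, we may assume that $X$ is
isotropic and polyhedral on $K\subset\R^D$, with $D=d+1$, and that $J_2$ is
diagonal with decreasing entries $\lambda_i$. Define the quadratic map
$P:\R^D\to\R^k$ by $P_i=h_{e_i}/\lambda_i$. Then
\[
 \E P(X)=0,\qquad \E\,\partial_jP_i(X)=\delta_{ij},\qquad
 \E|P(X)|^2\leq k/\lambda_k .
\]
Let $X'$ be an independent copy of $X$, and put $M=(X+X')/2$. The pair
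$Y=(X,X')$ is isotropic and polyhedral on $K\times K$. Since $P$ is quadratic,
its Jacobian matrix $\nabla P$ is affine and
\begin{equation}\label{eq:midpoint}
 P(X)-P(X')=\nabla P(M)\,(X-X') .
\end{equation}
The matrix $R=(\partial_jP_i(M))_{i,j\leq k}$ is affine in $Y$ and has mean
$I$. Let $E\subset\R^k\subset\R^D$ be the subspace of Lemma~\ref{lem:rank}, of
dimension $\ell\geq ck$, and put
\[
 F=\{(v,-v)/\sqrt2:v\in E\}\subset\R^{2D}.
\]
The exponent of $Y$ is $(\xi,\xi)$, which is orthogonal to $F$. Exchanging $X$
and $X'$ preserves the law of $Y$ and acts as $-I$ on $F$. Thus \eqref{eq:F}
holds.

Condition on the $F^\perp$-component of $Y$. Then $M$ and $R$ are fixed, and
the remaining coordinate $v\in E$ is uniform on a convex set of volume
$T^\ell$. Let $\Sigma_v$ be its conditional covariance. By \eqref{eq:midpoint},
$P(X)-P(X')$ equals $\sqrt2\,R_Ev$ plus a fixed vector. Therefore
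\[
 2\,\E\tr(R_E\Sigma_vR_E^\top)\leq\E|P(X)-P(X')|^2\leq2k/\lambda_k .
\]
By Lemma~\ref{lem:rank} and Markov's inequality, the two bounds
\[
 \det(R_E^\top R_E)\geq c^\ell,\qquad
 \tr(R_E\Sigma_vR_E^\top)\leq Ck/\lambda_k
\]
hold together with probability at least a universal constant. On this event,
the arithmetic--geometric mean inequality gives
$(\det\Sigma_v)^{1/\ell}\leq C/\lambda_k$. The Gaussian law maximizes entropy
for a given covariance, so
\[
 T^2\leq2\pi e\,(\det\Sigma_v)^{1/\ell}\leq C/\lambda_k
\]
on the same event. Proposition~\ref{prop:fiber}, in dimension $2D$, now gives
$C/\lambda_k\geq c\ell/(2D)$. Since $\ell\geq ck$ and $D\leq2d$, the theorem
follows.
\end{proof}

\begin{corollary}[Dimension-free average gain]\label{cor:average}
For every log-concave density on $\R^d$, with $C$ as in
Theorem~\ref{thm:many},
\[
 \det(\Sigma J_2)^{1/d}\leq eC,
 \qquad
 \tr(\Sigma^{-1}J_2^{-1})\geq\frac{d}{2C}.
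\]
For $0<\eta<1$, at most $C\eta^2d$ principal widths of the local confidence
ellipsoid are smaller than $\eta$ times the first-order width.
\end{corollary}

\begin{proof}
Multiply the bounds of Theorem~\ref{thm:many} and use $d!\geq(d/e)^d$ for the
first claim. Sum their reciprocals for the second. For the third,
$\lambda_k^{(2)}\geq\eta^{-2}$ forces $k\leq C\eta^2d$.
\end{proof}

\section{Extremal error laws}\label{sec:examples}

\begin{proposition}[Matching lower bounds]\label{prop:lower}
For every $1\leq k\leq d$ there is a log-concave density on $\R^d$ with
$\lambda_k^{(2)}\geq d/(2k)$. For every $d\geq1$ and $s\geq2$ there is one with
$\lambda_1^{(s)}\geq s(s+d+2)/12$.
\end{proposition}

\begin{proof}
Let $G$ be standard Gaussian in $\R^{d-1}$, and let $\varepsilon$ be an
independent standard exponential variable. The vector
\begin{equation}\label{eq:paraboloid}
 X=\bigl(G,\ |G|^2/2+\varepsilon\bigr)
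\end{equation}
has density proportional to $e^{-t}$ on the convex set
$\{(y,t):t\geq|y|^2/2\}$, so it is log-concave. Its last coordinate has
variance $(d+1)/2$ and is uncorrelated with $G$. The quadratic score
$t-|y|^2/2-1$ equals $\varepsilon-1$. It has variance one, and its derivative
in $t$ is one.

For the first claim, take $k$ independent blocks of this form, each of
dimension $d'=\lfloor d/k\rfloor$, and fill the remaining coordinates with
independent Gaussian variables. Let $\theta$ lie in the span of the $k$ last
axes of the blocks, with coordinates $\theta_i$. The score
$\sum_i\theta_i(\varepsilon_i-1)$ shows that
$\theta^\top J_2\theta\geq|\theta|^2=\frac{d'+1}2\|\theta\|_\Sigma^2$. Hence
$\lambda_k^{(2)}\geq(d'+1)/2\geq d/(2k)$.

For the second claim, use \eqref{eq:paraboloid} with
$p=\sum_{i=1}^{\lfloor s/2\rfloor}L_i(t-|y|^2/2)$, where the $L_i$ are the
orthonormal Laguerre polynomials. Since $\E L_i'(\varepsilon)=-1$,
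\[
 \lambda_1^{(s)}\geq\lfloor s/2\rfloor(d+1)/2\geq s(d+1)/6 .
\]
For the uniform law on $[-1,1]^d$, the orthonormal Legendre polynomial of odd
degree $i$ in one coordinate has mean derivative $\sqrt{2i+1}$. This gives
\[
 \lambda_1^{(s)}\geq\frac13\sum_{i\leq s,\ i\text{ odd}}(2i+1)
 \geq\frac{s(s+1)}6 .
\]
The larger of these two bounds is at least their mean, $s(s+d+2)/12$.
\end{proof}

This completes the proofs of \eqref{eq:main1} and \eqref{eq:main2}. The
constant in Corollary~\ref{cor:tv} is also nearly exact. For independent
standard exponential coordinates and $\theta=r(1,\ldots,1)/\sqrt d$, the total
variation distance is $1-e^{-r\sqrt d}$. No constant below $\sqrt d$ is
therefore possible.

\section{Discussion}

Theorem~\ref{thm:many} describes a trade-off between the size of a gain and the
number of directions that share it: their product is at most of order $d$. The
order-$d^2$ additional scores cannot remove more than a fixed fraction of the
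total standardized variance. This holds even when the Fisher information is
infinite in every direction.

The position is different when one contrast matters. Under
\eqref{eq:paraboloid}, the error in the last channel contains the energy of the
errors in the others. Linear scores cannot detect this, because the channels
are uncorrelated. A single quadratic score, placed in the quadratic envelope,
gives an exact e-process whose local growth against a shift of that channel is
$(d+1)/2$ times the first-order growth. Theorem~\ref{thm:one} shows that no
log-concave law does better by more than a constant factor.

\section{Limitations}

Log-concavity covers the Gaussian and Gamma(2) laws used by
\citet{zabolotnii2026}, but not his lognormal or zero-inflated laws. The gains
are local quantities computed from known moments. They measure leading-order
growth and asymptotic covariance, and they do not include the cost of
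calibration or of mixing over directions.

The constant in Theorem~\ref{thm:many} is not evaluated, and the proof would
give a large value. That theorem and Corollary~\ref{cor:average} depend on
input (C), which we cite from 2026 preprints. Theorem~\ref{thm:one},
Corollary~\ref{cor:tv} and Proposition~\ref{prop:lower} do not use it.

\section{Extensions}

For $s\geq3$ we have determined the order of the largest gain only. The proof
of Theorem~\ref{thm:many} uses degree two twice, in \eqref{eq:midpoint} and in
Lemma~\ref{lem:rank}. Whether $\lambda_k^{(s)}\leq C(s)\,d/k$ remains open. For
$s=2$, our bounds give $\sum_k\lambda_k^{(2)}\leq Cd\log(2d)$, and we do not
know whether the logarithm can be removed from this sum.

\section{Conclusion}

Over log-concave error laws on $\R^d$, the $k$th gain from quadratic scores can
be of order $d/k$ and no larger. The top gain from scores of degree $s\geq2$
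can be of order $s(s+d)$ and no larger. Within this class, known skewness can
be worth a factor proportional to the dimension for a single contrast, while
its worth for the whole location vector, measured by volume or by total
standardized risk, is bounded by a universal constant.

\appendix
\section{Density of the test functions}\label{app:density}

Let $h\in L^2(e^{-V})$ be orthogonal to $\cA(\cA-1)u$ for every
$u\in C_c^\infty$. We show that $h$ is affine, which proves the last assertion
of Lemma~\ref{lem:bochner}. By elliptic regularity $h$ is smooth, and $w=\cA h$
satisfies $\cA w=w$.

We first show that $w\in L^2$. Measure gradients in the inner product given by
$H$, and write $\|\cdot\|$ for the norm of $L^2(e^{-V})$. Since $H$ is bounded,
there are compactly supported cutoffs $0\leq\chi\leq1$ that increase to one and
have gradients of length at most one. Test $\cA h=w$ against $\chi^2h$, test
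$\cA w=w$ against $\chi^6w$, and test $\cA h=w$ against $\chi^4w$. The
Cauchy--Schwarz inequality gives, in turn,
\begin{align*}
 \|\chi\nabla h\|^2&\leq2\|h\|\,\|\chi^2w\|+4\|h\|^2,\\
 \|\chi^3\nabla w\|&\leq7\|\chi^2w\|,\\
 \|\chi^2w\|^2&\leq\|\chi\nabla h\|\bigl(\|\chi^3\nabla w\|+4\|\chi^2w\|\bigr).
\end{align*}
Together these imply $\|\chi^2w\|\leq C\|h\|$, so $w\in L^2$.

The operator $\cA$ is the weighted Laplacian of the metric $H^{-1}$, and this
metric is complete because $H$ is bounded. Hence $\cA$ is essentially
self-adjoint on $C_c^\infty$ \citep[Section~3.2]{bgl2014}. The functions $w$
and $h-w$ are therefore eigenfunctions of its closure, with eigenvalues one and
zero. Let $u_i\in C_c^\infty$ converge to either of them in the graph norm.
Identity \eqref{eq:by} with $v=v'=\nabla u_i$ gives
\[
 \E\tr\{(H\nabla^2u_i)^2\}=\E(\cA u_i)^2-\E\,u_i\cA u_i\longrightarrow0 .
\]
Both eigenfunctions thus have zero Hessian, and their sum $h$ is affine.

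\section{Passage from soft to hard facets}\label{app:walls}

Let $b$ range over a compact subset of $(0,\infty)^N$. Constants in this
appendix may depend on that set and on the normals. Since
$\max_jn_j\cdot x\geq c|x|$, we have $\sum_jV_j\geq e^{c|x|-C}-1$ for all
$\kappa\geq1$. As $\kappa\to\infty$ and $b$ converges, the function
$e^{-\sum_iV_i}$ tends almost everywhere to the indicator of the limiting
polytope, and $V_j^2e^{-\sum_iV_i}$ tends almost everywhere to zero. Both are
bounded by $Ce^{-\sum_iV_i/2}$.

By dominated convergence, the integral that defines $\Psi_\kappa$ converges to
$\int_{K(b)}e^{\xi\cdot x}dx$, and the same integral with the extra factor
$V_j^2$ converges to zero. Both limits are locally uniform in $(b,\xi)$. Every
$K(b)$ contains a fixed ball around the origin, so the limiting integral tends
to infinity with $|\xi|$, uniformly in $b$. By convexity in $\xi$, the
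minimizers stay bounded for large $\kappa$. Hence $\Psi_\kappa\to\Psi$ and
$\E V_j^2\to0$, uniformly on the compact set.

\end{document}
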